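# A Short Proof of the MPEC-MFCQ in Bilevel Hyperparameter Optimization for Nonlinear Support Vector Machines

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cross-validation for a support vector machine with a Gaussian kernel can be written as a mathematical program with equilibrium constraints (MPEC). The main theorem of Coniglio, Dunn, Li, and Zemkoho (2023) states that the active constraint gradients of this program are positively linearly independent at every feasible point, a property they call the MPEC Mangasarian–Fromovitz constraint qualification (MPEC-MFCQ). We prove the theorem by taking one inner product with an explicit vector that depends only on the training labels. The proof uses no auxiliary lemma, no classification of the active constraints, and no derivative of the kernel. It needs a weaker hypothesis than the original and gives a stronger conclusion. We also show that two other conditions known by the same name can fail for this program, and we obtain one of them under additional assumptions from a second inner product.

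**Keywords:** support vector classification, hyperparameter optimization, bilevel optimization, mathematical program with equilibrium constraints, constraint qualifications

## 1 Introduction

A soft-margin support vector machine (SVM) with a Gaussian kernel has two hyperparameters, the penalty $C$ and the kernel parameter $\gamma$. Selecting them by cross-validation is a bilevel optimization problem: the leader minimizes a validation loss, and each follower trains the SVM on one split of the data. Replacing the training problems by their Karush–Kuhn–Tucker (KKT) conditions gives a mathematical program with equilibrium constraints (MPEC); see, e.g., Kunapuli et al. (2008).

Several papers study constraint qualifications for such programs. Li et al. (2022) establish a condition of Mangasarian–Fromovitz type for the linear kernel, by partitioning the constraints into index sets and examining submatrices of the active Jacobian. Coniglio et al. (2023) take this approach to the Gaussian kernel. A different condition, based on the relaxed nonlinear program, is verified under additional assumptions by Qian et al. (2023) and Li et al. (2025) for linear SVMs, and by Ward et al. (2025) for nonlinear ones.

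### 1.1 Aim and scope of the paper

Our subject is the main theorem of Coniglio et al. (2023, Theorem 20), according to which the MPEC-MFCQ holds at every feasible point of their MPEC. Its proof sorts the training points into index sets and relates these to the active constraints (Definitions 13–15 and Propositions 16–17 there). It then assembles a Jacobian with ten row blocks (Proposition 18) and eliminates the coefficients of a vanishing combination block by block. The last three blocks are handled by a separate lemma (Lemma 35), which uses training points that are not support vectors. This suggests the following question:

> *Can the theorem be proved without finding out which constraints are active?*

It can. For fixed $\gamma$, the constraint functions are affine. We write down one direction that preserves the equality constraints and strictly increases both members of every complementarity pair. The same direction works at all feasible points.

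Certifying positive linear independence by a direction is a classical idea. It is the elementary half of the alternative of Gordan (1873), and directions already appear in the original condition of Mangasarian and Fromovitz (1967). Our contribution is the explicit direction for this problem. We do not revisit the results of Coniglio et al. (2023) on linear independence and second order conditions.

### 1.2 Main contributions of the paper

1. We give a short, self-contained proof of the theorem (Theorem 2). It assumes only that both labels occur in each training set. It also covers inactive gradients, and allows coefficients of either sign on the equality constraints and on the bound for $\gamma$.

2. We show that the remaining sign restrictions cannot be dropped. Under the standing assumptions of Coniglio et al. (2023), the tightened and relaxed versions of the MPEC-MFCQ can both fail (Proposition 4). A second direction gives a short proof of the relaxed version under familiar additional assumptions (Theorem 5).

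### 1.3 Structure of the paper

Sections 2 and 3 state the problem and the definitions. Section 4 contains the entire proof of the main theorem. Section 5, whose proofs are in Appendix A, treats the other versions of the condition and is not needed for that theorem. Section 6 concludes.

## 2 Mathematical Formulation of the Problem

We write $[n]:=\{1,\dots,n\}$, and $\mathbf e$ for an all-one vector of the appropriate size. Inequalities between vectors, including strict ones, are componentwise. The Jacobian of a map $G$ at $v$ is $G'(v)$, and $Q_{(\Lambda,\Lambda)}$ is the principal submatrix of $Q$ indexed by $\Lambda$.

Consider $k$-fold cross-validation. Number the training points of the $k$ splits consecutively, so that $[n]$ is the disjoint union of the nonempty training sets $T_1,\dots,T_k$. Each index $j\in[n]$ has a feature vector $X_j$ and a label $y_j\in\{-1,1\}$. Define $Q(\gamma)\in\mathbb R^{n\times n}$ and $\widehat Y\in\mathbb R^{k\times n}$ by

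$$
Q(\gamma)_{j\ell}:=y_jy_\ell\exp\left(-\gamma\|X_j-X_\ell\|^2\right),\qquad \widehat Y_{ij}:=y_j\qquad\text{for } i\in[k],\ \ j,\ell\in T_i,
\tag{1}
$$

with all other entries equal to zero. Taken together, the $k$ dual training problems form the convex program

$$
\min_{\alpha\in\mathbb R^n}\ \tfrac12\alpha^\top Q(\gamma)\alpha-\mathbf e^\top\alpha\quad\text{s.t.}\quad 0\le\alpha\le C\mathbf e,\quad \widehat Y\alpha=0.
\tag{LLP}
$$

The leader chooses $C,\gamma\ge0$ to minimize a validation loss evaluated at a solution $\alpha$ of (LLP). The form of this loss plays no role below.

Point $j$ is a *support vector* if $\alpha_j>0$. The *Basic Settings* assumed throughout Coniglio et al. (2023) require every training set to contain, for each label, at least two support vectors and at least one point that is not a support vector. We use only the following consequence, which makes no reference to the solutions of (LLP).

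**Assumption 1.** *Both labels occur in each training set $T_i$, $i\in[k]$.*

## 3 MPEC reformulation

### 3.1 Single-level reformulation

Let $\sigma\in\mathbb R^n$ and $u\in\mathbb R^k$ be the multipliers of the upper bounds and the equations in (LLP), and put $v:=(C,\gamma,\alpha,\sigma,u)$. The KKT reformulation of Coniglio et al. (2023, Section 3.3) is

$$
\begin{aligned}
\min_v\quad & f(v)\\
\text{s.t.}\quad & g(v)\le0,\quad h(v)=0,\quad G(v)\ge0,\quad H(v)\ge0,\quad G(v)^\top H(v)=0,
\end{aligned}
\tag{MPEC-BHO}
$$

where $f$ is the validation loss and, with $\theta(v):=Q(\gamma)\alpha-\mathbf e+\sigma+\widehat Y^\top u$,

$$
g(v):=-\gamma,\qquad h(v):=\widehat Y\alpha,\qquad
G(v):=\begin{bmatrix}\theta(v)\\ C\mathbf e-\alpha\end{bmatrix},\qquad
H(v):=\begin{bmatrix}\alpha\\ \sigma\end{bmatrix}.
$$

These four maps are affine when $\gamma$ is fixed. For a direction $d=(d^C,0,d^\alpha,d^\sigma,d^u)$ that leaves $\gamma$ unchanged, we therefore have $g'(v)d=0$ and

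$$
h'(v)d=\widehat Yd^\alpha,\qquad
G'(v)d=\begin{bmatrix}Q(\gamma)d^\alpha+d^\sigma+\widehat Y^\top d^u\\ d^C\mathbf e-d^\alpha\end{bmatrix},\qquad
H'(v)d=\begin{bmatrix}d^\alpha\\ d^\sigma\end{bmatrix}.
\tag{2}
$$

### 3.2 MPEC preliminaries

A *relation* at $\bar v=(\bar C,\bar\gamma,\bar\alpha,\bar\sigma,\bar u)$ is a vector $(\lambda,\mu,\eta,\zeta)\in\mathbb R\times\mathbb R^k\times\mathbb R^{2n}\times\mathbb R^{2n}$ such that

$$
\lambda\nabla g(\bar v)+\sum_{i\in[k]}\mu_i\nabla h_i(\bar v)+\sum_{j\in[2n]}\eta_j\nabla G_j(\bar v)+\sum_{j\in[2n]}\zeta_j\nabla H_j(\bar v)=0.
\tag{3}
$$

At a feasible point, a relation is *active* if it involves only active constraints, that is, if $\lambda g(\bar v)=0$ and $\eta_jG_j(\bar v)=\zeta_jH_j(\bar v)=0$ for all $j\in[2n]$.

**Definition 1.** *A feasible point of* (MPEC-BHO) *satisfies the MPEC-MFCQ if the only active relation with $(\lambda,\mu,\eta,\zeta)\ge0$ is zero.*

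This is Definition 10(a) of Coniglio et al. (2023). Positive linear independence has the meaning it has in the proof of their Theorem 20, where all coefficients are nonnegative. Section 5 shows that their theorem would be false under the tightened or relaxed convention.

## 4 MPEC–MFCQ

**Theorem 2.** *Let Assumption 1 hold, and let $\bar v$ be any point with $\bar\gamma\ge0$. Then the only relation at $\bar v$ with $\eta\ge0$ and $\zeta\ge0$ is zero. In particular, the MPEC-MFCQ holds at every feasible point of* (MPEC-BHO).

**Proof** Give each class in each training set total weight one, by setting

$$
a_j:=\frac{1}{|\{\ell\in T_i:\ y_\ell=y_j\}|}\qquad\text{for } i\in[k],\ j\in T_i.
$$

Then $0<a\le\mathbf e$, and $(\widehat Ya)_i=1-1=0$ by Assumption 1. By (1), each entry of $Q(\bar\gamma)a$ is a difference of two averages of numbers in $(0,1]$, so $Q(\bar\gamma)a\ge-\mathbf e$. Hence, by (2), the direction

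$$
d:=(2,\ 0,\ a,\ 2\mathbf e,\ 0)
$$

satisfies $g'(\bar v)d=0$, $h'(\bar v)d=0$, and

$$
G'(\bar v)d=\begin{bmatrix}Q(\bar\gamma)a+2\mathbf e\\ 2\mathbf e-a\end{bmatrix}>0,\qquad
H'(\bar v)d=\begin{bmatrix}a\\ 2\mathbf e\end{bmatrix}>0.
$$

The inner product of (3) with $d$ reads $\eta^\top G'(\bar v)d+\zeta^\top H'(\bar v)d=0$, which forces $\eta=\zeta=0$. The remaining gradients $\nabla g,\nabla h_1,\dots,\nabla h_k$ are nonzero and have disjoint supports, so $\lambda=0$ and $\mu=0$. ■

**Remark 3.** (a) The Gaussian kernel was used only to fix a constant. For any differentiable matrix function $Q(\gamma)$, the proof works with the component $2\mathbf e$ of $d$ replaced by $t\mathbf e$, where $t>\|Q(\bar\gamma)a\|_\infty$.

(b) Assumption 1 is necessary for the first assertion of Theorem 2. If all labels in some $T_i$ equal $y$, then $-y\nabla h_i+\sum_{j\in T_i}\nabla H_j=0$. This relation is active at every feasible point, because $h_i(\bar v)=0$ and $\bar\alpha\ge0$ force $\bar\alpha_j=0$ on $T_i$. For $y=-1$ it also violates Definition 1.

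## 5 Tightened and Relaxed MPEC–MFCQ

The name MPEC-MFCQ is also used for the ordinary MFCQ of the tightened program (Scheel and Scholtes, 2000) and for that of the relaxed program (Ralph and Wright, 2004). Following Li et al. (2025, Definitions 2.2 and 2.3), with an overall change of sign, a feasible point $\bar v$ satisfies

- the *MPEC-MFCQ-T* if the only active relation with $\lambda\le0$ is zero;
- the *MPEC-MFCQ-R* if the only active relation with $\lambda\le0$, and with $\eta_j,\zeta_j\ge0$ whenever $G_j(\bar v)=H_j(\bar v)=0$, is zero.

The first condition implies the second. Neither can replace Definition 1 in the main theorem.

**Proposition 4.** *There is a two-fold instance of* (MPEC-BHO) *with twelve distinct data points, and a feasible point with $\bar C,\bar\gamma>0$, at which the Basic Settings hold while the MPEC-MFCQ-R and the MPEC-MFCQ-T both fail.*

The distinction matters for the Scholtes relaxation method. The convergence theorem of Hoheisel et al. (2013), which Coniglio et al. (2023) invoke for their Corollary 31, assumes the tightened condition. It therefore cannot be applied on the strength of Definition 1 alone. Ward et al. (2025) prove convergence under the relaxed condition, for which we have the following criterion.

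**Theorem 5.** *Let $\bar v$ be feasible for* (MPEC-BHO), *and let $\Lambda:=\{j\in[n]:\ \theta_j(\bar v)=\bar\sigma_j=0\}$. Suppose that*

(i) *$Q(\bar\gamma)_{(\Lambda,\Lambda)}$ is positive definite;*

(ii) *each $T_i$ contains an index $j$ with $0<\bar\alpha_j<\bar C$.*

*Then the only active relation with $\eta^\top\zeta\ge0$ is zero. In particular, the MPEC-MFCQ-R holds at $\bar v$.*

Condition (i) is the kernel analogue of a hypothesis of Qian et al. (2023, Theorem 1). It holds when $\bar\gamma>0$ and the points of each training set are distinct, since Gaussian Gram matrices of distinct points are positive definite (Schölkopf and Smola, 2002, Theorem 2.18). Condition (ii) is condition (15) of Coniglio et al. (2023).

We claim no priority for Theorem 5. Ward et al. (2025) establish the relaxed condition for a nonlinear SVM model, and we have not compared their hypotheses and proof with ours. The idea of testing a KKT system against its own multipliers is standard in the theory of strong regularity; cf. Robinson (1980).

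## 6 Conclusion and Future Work

The MPEC-MFCQ theorem of Coniglio et al. (2023) follows from a single motion: increase $\alpha$ with equal total weight on the two classes, and increase $C$ and $\sigma$ fast enough to compensate. The argument uses neither complementarity nor any property of the trained classifier. The relaxed condition does depend on the classifier, and under the hypotheses of Theorem 5 it too follows from an explicit direction. It would be useful to find such directions for models with further hyperparameters, such as the feature-selection model of Qian et al. (2023).

## Appendix A. Proofs for Section 5

### Proof of Proposition 4

Let the first fold consist of the points $(s,0)\in\mathbb R^2$ with label $1$ and $(s,1)\in\mathbb R^2$ with label $-1$, for $s\in\{-1,0,1\}$. Let the second fold be a disjoint translate of the first, with the same labels. Each fold is the training set of one split. In either fold, call the four points with $s=\pm1$ *outer* and the two points with $s=0$ *inner*.

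Put $q:=3/4$, $\bar\gamma:=-\ln q$, $\bar C:=3$, and $\bar u:=0$. Let $\bar\alpha_j:=3$ at outer points and $\bar\alpha_j:=0$ at inner points. Then $\widehat Y\bar\alpha=0$, and (1) gives

$$
(Q(\bar\gamma)\bar\alpha)_j=3(1-q)\left(q^{(s-1)^2}+q^{(s+1)^2}\right)=
\begin{cases}1011/1024 & \text{if } j \text{ is outer},\\ 9/8 & \text{if } j \text{ is inner}.\end{cases}
$$

Set $\bar\sigma_j:=13/1024$ at outer points and $\bar\sigma_j:=0$ at inner points. Then $\theta_j(\bar v)=0$ at outer points and $\theta_j(\bar v)=1/8$ at inner points. Thus $\bar v$ is feasible, and no $j\in[2n]$ has $G_j(\bar v)=H_j(\bar v)=0$. Each class in each training set has two support vectors and one other point, so the Basic Settings hold.

The labels of the outer points of $T_1$ sum to zero. Hence, identically in $v$,

$$
h_1(v)+\sum_{j\in T_1\text{ outer}}y_j\,(C-\alpha_j)-\sum_{j\in T_1\text{ inner}}y_j\,\alpha_j=0.
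$$

Differentiating this identity gives a nonzero active relation at $\bar v$ with $\lambda=0$. Since no complementarity pair has both members equal to zero, neither condition restricts the signs of its other coefficients. Both conditions therefore fail. □

### Proof of Theorem 5

Consider an active relation with $\eta^\top\zeta\ge0$. Write $\eta=(\eta^1,\eta^2)$ and $\zeta=(\zeta^1,\zeta^2)$ according to the two blocks of $G$ and $H$. The $\sigma$-component of (3) is $\eta^1+\zeta^2=0$. Since the relation is active, $\eta^1_j\ne0$ then implies $\theta_j(\bar v)=\bar\sigma_j=0$. Thus $\eta^1$ is supported in $\Lambda$.

Take the inner product of (3) with $d:=(0,0,\eta^1,\eta^2,-\mu)$. By (2),

$$
\begin{aligned}
0&=\mu^\top\widehat Y\eta^1+(\eta^1)^\top\left(Q(\bar\gamma)\eta^1+\eta^2-\widehat Y^\top\mu\right)-(\eta^2)^\top\eta^1+\zeta^\top\eta\\
&=(\eta^1)^\top Q(\bar\gamma)\eta^1+\eta^\top\zeta .
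\end{aligned}
$$

By (i), this gives $\eta^1=0$, and hence $\zeta^2=0$. The $\gamma$-component of (3) now yields $\lambda=0$, and its $\alpha$-component becomes

$$
\mu_iy_j+\zeta^1_j-\eta^2_j=0\qquad\text{for } i\in[k],\ j\in T_i.
$$

At the index provided by (ii), both $\zeta^1_j$ and $\eta^2_j$ vanish, so $\mu_i=0$ for each $i$. Consequently $\zeta^1=\eta^2$. These two vectors are supported in $\{j:\bar\alpha_j=0\}$ and $\{j:\bar\alpha_j=\bar C\}$, respectively. The two sets are disjoint because (ii) implies $\bar C>0$, so both vectors vanish.

Finally, consider an active relation with the signs prescribed by the MPEC-MFCQ-R. It has $\eta_j\zeta_j\ge0$ when $G_j(\bar v)=H_j(\bar v)=0$, and $\eta_j\zeta_j=0$ otherwise. It therefore satisfies $\eta^\top\zeta\ge0$ and is zero. □
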